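# Task Scheduling for Heterogeneous Multicore Systems Without Knowing the Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal scheduler of Chen and Marculescu must know the type of each task. We ask how much throughput remains if the scheduler observes only the queue lengths and their history. We use their closed network with $l$ processor-sharing processors and exponential task sizes, and measure long-run throughput from the worst initial state. The fraction of the optimum that can be guaranteed is **zero** for two processors and exactly $\mathbf{1-3/(2l)}$ for every $l\ge3$. For $l\ge4$, a memoryless rule that reads only the current queue lengths attains this fraction in the limit of many programs in fixed proportions, provided some processor runs all types at different rates. We also design a memoryless rule, DroLa, which does not know the processing rates. For $l\ge3$ and randomly numbered processors, it attains at least $1-2/l$ of the optimum as the populations of all types grow large.

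## 1 INTRODUCTION

A heterogeneous platform pays off when each program runs on a processor that suits it. Chen and Marculescu [1] model such a platform as a closed queueing network and find its best operating state. Their policies, CAB and GrIn, clearly outperform random dispatch (RD) and Join-the-Shortest-Queue (JSQ). However, CAB and GrIn are told the type of every task, whereas RD and JSQ are not. The comparison therefore leaves open how much of the gain requires this knowledge.

A scheduler that only counts tasks seems unable to exploit affinity. Yet the first programs to leave a processor tend to be those that run fastest on it, so moving anonymous programs separates them by type. On two processors this effect can work entirely against the scheduler. We show that a third processor turns it into a sorting mechanism, and we determine the worst-case loss that remains.

## 2 RELATED WORK AND PAPER CONTRIBUTIONS

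The closest results assume that types are visible. The optimum for two processors and two types is found in [1]. Thangaraj and Vaze [2] study the same objective online, with each user revealing its rates. Anselmi and Casale [3] give a class-dependent routing to $l$ processor-sharing queues that obtains $1-1/l$ of the optimal revenue in heavy traffic.

Other work hides part of the information. Blind GB-PANDAS [4] learns unknown rates but sees task types. Matching while learning [5] infers types from feedback attached to identified individuals. Towsley [6] finds queue-length-dependent routings that preserve product form. None of these gives the best throughput available when programs are anonymous. The idea of amplifying a rate difference by repeated selection is borrowed from fractional distillation and kinetic proofreading [7].

This paper makes four contributions, all for the model of Section 3.1.

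1. We prove that queue lengths guarantee no positive fraction of the optimum on two processors (Lemma 2).
2. We prove that the guaranteed fraction is exactly $1-3/(2l)$ for $l\ge3$ (Theorems 1 and 2). RD and JSQ guarantee zero for every $l$.
3. We design DroLa (Drop-the-Last), a memoryless rule independent of the rates. With large populations it drives any chosen $l-2$ processors to their peak rates (Theorem 3).
4. We show that memoryless rules attain $1-3/(2l)$ for $l\ge4$, large populations in fixed proportions, and distinct rates on some processor (Theorem 4).

Section 3 treats two processors and Section 4 treats any number. Section 5 removes the scheduler's memory, and Section 6 concludes.

## 3 TYPE-BLIND SCHEDULING FOR TWO PROCESSOR TYPES

### 3.1 System Modeling

As in [1], each of the $l\ge2$ processor types is a single processor-sharing server. There are $N_i\ge1$ programs of type $i=1,\dots,k$, and $N=\sum_iN_i$. Each program issues a new task of its type as soon as its previous task completes. Task sizes are independent and exponential with mean one. The *affinity matrix* gives the rate $\mu_{ij}>0$ of type $i$ on processor $j$. We also write $\mu_{xj}$ for the rate of an individual program $x$.

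**Definition 1** (Placement). A placement $\sigma$ maps programs to processors, and $n=(n_1,\dots,n_l)$ is its vector of queue lengths. Its throughput is

$$X(\sigma)=\sum_jX_j,\qquad X_j=\frac1{n_j}\sum_{x:\sigma(x)=j}\mu_{xj},$$

with $X_j=0$ if $n_j=0$. The optimum with known types is $X_{\max}=\max_\sigma X(\sigma)$.

**Definition 2** (Type-blind policy). At each time $t$, a type-blind policy chooses a stochastic matrix $r(t)$, using a private random seed and the trajectory of $n$ before $t$. After a completion on $a$, the program's next task goes to $b$ with probability $r_{ab}(t)$. If $b\ne a$, this is a *move* $a\to b$.

The policy may be designed with knowledge of $\mu$ and the $N_i$. It does not observe completions that leave $n$ unchanged. This matters, since a scheduler that counted them could measure $X(\sigma)$ and search by trial and error.

**Definition 3** (Memoryless rule). A type-blind policy is a memoryless rule if the distribution of the destination depends only on the vector $n-e_a$ seen by the new task. Here $e_a$ is a unit vector. RD and JSQ are examples.

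**Definition 4** (Value). The value of a policy is

$$\min_{\sigma(0)}\ \liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,X(\sigma(t))\,dt .$$

Its supremum over type-blind policies is $X_{\rm blind}$.

### 3.2 What Queue Lengths Reveal

Fix the initial placement and a time $T$. The *history* $H$ consists of the seed and the trajectory of $n$ on $[0,T]$. It determines the moves $a_s\to b_s$ and their times $t_s$, for $s=1,\dots,M$. A *labeling* $\omega$ names the program $x_s$ making each move, and so gives placements $\sigma_0,\dots,\sigma_M$.

**Lemma 1.** *Let $k=l$ and $K\ge1$, and suppose $\mu_{jj}\ge K\mu_{ij}$ whenever $i\ne j$. Suppose that in $\omega$ move $s$ takes a type-$b$ program $x$ from $a$ to $b$, a type-$a$ program $y$ is then on $a$, and neither moves afterwards. Let $\omega'$ move $y$ instead of $x$. Then $\mathbb P(\omega'\mid H)\ge K\,\mathbb P(\omega\mid H)$.*

**Proof.** A program $z$ on $j$ moves to $j'$ at rate $\mu_{zj}r_{jj'}(t)/n_j(t)$. Put $c_j(t)=(1-r_{jj}(t))/n_j(t)$ for nonempty $j$, and let $j_z(t)$ be the location of $z$. The density of a path is the product of its jump rates times the exponential of minus its integrated total jump rate. Since $r$ and $c$ are determined by $H$,

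$$\mathbb P(\omega\mid H)\ \propto\ \prod_s\mu_{x_sa_s}\cdot\exp\Big(-\sum_z\int_0^T\mu_{z,j_z(t)}\,c_{j_z(t)}(t)\,dt\Big).$$

With $I_j=\int_{t_s}^Tc_j\,dt\ge0$, the ratio of the two probabilities is

$$\frac{\mu_{aa}}{\mu_{ba}}\exp\big((\mu_{aa}-\mu_{ba})I_a+(\mu_{bb}-\mu_{ab})I_b\big)\ge K.\qquad\square$$

### 3.3 Performance

The next lemma covers the general-symmetric case of [1], where CAB obtains $\mu_{11}+\mu_{22}$.

**Lemma 2.** *If $k=l=2$, $\mu_{11}\ge\mu_{21}$ and $\mu_{22}\ge\mu_{12}$, then*

$$X_{\rm blind}\le\sum_{i,j}\frac{N_i}{N}\mu_{ij}.\tag1$$

*Consequently, $\inf X_{\rm blind}/X_{\max}=0$ over two-processor systems.*

**Proof.** Start all programs on one processor. Fix a type-1 program $x$ and a type-2 program $y$. If $x$ ends on processor 1 and $y$ on processor 2, the last move made by either of them separated them. Lemma 1 with $K=1$ maps these labelings injectively to labelings that are at least as likely and have the two final positions reversed.

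Given $H$, therefore, $x$ is no more likely than $y$ to end on processor 1. Averaging over $x$ and $y$, the expected fraction of type 1 on processor 1 is at most $N_1/N$. The symmetric statement holds on processor 2, and (1) follows.

For $\mu=\begin{pmatrix}K&1\\1&2\end{pmatrix}$ and $N_2=KN_1$, the bound is at most 4, while $X_{\max}=K+2$. □

As an illustration, take the rates measured in [1] for quicksort-500 and NN-2000, with 90% sorting programs. In our model CAB completes 3326 tasks per second, and (1) limits the value of every type-blind policy to 1137.

## 4 THE CASE OF THREE OR MORE PROCESSOR TYPES

### 4.1 The Unavoidable Loss

Lemma 1 makes it unlikely that all processors hold their best programs at once. One processor goes without them, and its programs then dilute the others. In the following system these effects together cost one and a half processors.

**Theorem 1.** *Let $k=l$, with $G$ programs of each type. Let $\mu_{jj}=K\ge1$, and let all other rates be at most 1. Then for every $G$,*

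$$\frac{X_{\rm blind}}{X_{\max}}\le1-\frac3{2l}+\frac{2l}{\sqrt K}.$$

**Proof.** Here $X_{\max}=lK$. Start all programs on one processor, fix $T$, and condition on $H$. Below, $n$ denotes the queue lengths at time $T$.

Call a type-$j$ program *settled at step $s$* if it is on processor $j$ in all of $\sigma_s,\dots,\sigma_M$. Let $f_j(s)$ be the number of such programs divided by $n_j$, with $f_j=0$ if $n_j=0$. At step $s$ only $f_{b_s}$ can change, and its increment $\Delta f_{b_s}(s)$ is nonnegative.

For $a\ne b$, let $Z_{ab}(\omega)$ count the pairs $(x,y)$ to which Lemma 1 applies. The map $(\omega,x,y)\mapsto(\omega',x,y)$ is injective, because $s$ is the last move of $y$ in $\omega'$. In $\omega'$, program $x$ ends on $a$ and $y$ ends on $b$, so each $\omega'$ arises from at most $n_an_b$ pairs. Hence $K\,\mathbb EZ_{ab}\le n_an_b$, which gives

$$\mathbb E\sum_{s:(a_s,b_s)=(a,b)}f_a(s)\,\Delta f_b(s)\le\frac1K.\tag2$$

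Let $\phi(s)=\min_jf_j(s)$. Then $\phi(0)=0$ and

$$\phi(s)^2-\phi(s-1)^2\le2\phi(s)\big(\phi(s)-\phi(s-1)\big)\le2f_{a_s}(s)\,\Delta f_{b_s}(s).$$

Summing and using (2), the final value $\phi=\phi(M)$ satisfies $\mathbb E\phi^2\le2l^2/K$. Thus $\mathbb E\phi\le l\sqrt{2/K}$.

Choose $d$ with $f_d(M)=\phi$. At most $\phi lG$ type-$d$ programs end on $d$. If $u_jG$ of them end on $j\ne d$, then $u_j\le1$ and $\sum_{j\ne d}u_j\ge1-l\phi$. There are only $G$ programs of type $j$, so

$$f_j(M)\le\frac1{1+u_j}\le1-\frac{u_j}2 .$$

It follows that

$$\sum_jf_j(M)\le\phi+l-1-\frac{1-l\phi}2\le l-\frac32+l\phi .$$

Finally, $X(\sigma(T))\le l+K\sum_jf_j(M)$. Take expectations, divide by $lK$, and use $1/K+l\sqrt{2/K}\le2l/\sqrt K$. The resulting bound holds for every $T$. □

The classic policies do much worse on this system. Tasks complete away from their own processors at total rate at most $l$. Under RD these are at least half of all completions, so its value is at most $2l$. JSQ never leaves a balanced placement, so its value is at most $l$. Both ratios to $X_{\max}$ vanish as $K\to\infty$.

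### 4.2 A Policy That Meets the Bound

Let $X^-$ be the largest throughput of a placement that leaves some processor empty.

**Lemma 3.** *For $l\ge3$, $X^-\ge(1-\frac3{2l})X_{\max}$. The same holds if programs may be divided fractionally.*

**Proof.** Take any placement with no empty processor. Let $X_a=zX_b$ and $X_b$ be its two smallest processor throughputs, with $0<z\le1$. Merge these two queues on $a$ or on $b$, whichever is better. The merged throughput is at least

$$\frac{\max(n_aX_a,\,n_bX_b)}{n_a+n_b}\ge\frac{X_aX_b}{X_a+X_b}.$$

The loss is at most $X_b(1+z^2/(1+z))\le X_b(1+z/2)$, out of a total of at least $X_b(l-1+z)$. The inequality $(1+z/2)/(l-1+z)\le3/(2l)$ is equivalent to $(l-3)z\le l-3$, which holds. □

**Theorem 2.** *Every system with $l\ge3$ satisfies $X_{\rm blind}\ge X^-$. Hence, over all systems with $l$ processors,*

$$\inf\frac{X_{\rm blind}}{X_{\max}}=1-\frac3{2l}.$$

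**Proof.** A policy can force one move $a\to b$ by setting $r_{ab}=1$, and $r_{jj}=1$ for $j\ne a$, until $n$ changes. It can therefore pour one queue into another. With an empty processor available, it can permute whole queues.

Fix a target placement attaining $X^-$, numbered so that processor $l$ is empty. We reach a placement at least as good with probability arbitrarily close to one, and then stop all moves.

*Processors $j=1,\dots,l-3$.* Suppose the processors below $j$ are filled and frozen, so that at least four are free. Call two programs *alike* if their rates agree on all free processors. Exchanging alike unfrozen programs does not change the target's throughput.

Gather the unfrozen programs in a pool on one free processor, and keep accepted programs on a second. Draw one program from the pool to a third. Using a fourth, we can put it alone on any free processor and time its forced departure. Repetition identifies its rates on the free processors with arbitrarily small error probability.

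Accept the program if the target queue for $j$ still needs one like it, and otherwise return it to the pool. While that queue is incomplete, each draw finds a needed program with probability bounded away from zero. A bounded number of draws thus completes it with probability as close to one as desired. Put the accepted programs on $j$ and freeze it.

*The last three processors.* Let $U$ be the remaining set of programs. The target puts $m_c$ of them on $c=l-2$ and $m_a$ on $a=l-1$. If either number is zero, pouring suffices. Otherwise we want a set $S\subset U$ of size $m_c$ that maximizes

$$V(S)=\frac1{m_c}\sum_{x\in S}\mu_{xc}+\frac1{m_a}\sum_{x\in U\setminus S}\mu_{xa}.$$

We test candidates with the two queues *interchanged*. Pour $U$ onto $c$ and move $m_c$ programs to $a$. Call them $S$. Every set of that size has positive probability. For a period of length $\theta$, set

$$r_{ca}=\frac{m_a}{Nm_c},\qquad r_{ac}=\frac{m_c}{Nm_a},$$

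and allow no other moves. The total rate of moves is $(Q-V(S))/N$, where $Q=\sum_{x\in U}(\mu_{xc}/m_c+\mu_{xa}/m_a)$ does not depend on $S$.

If a move occurs, repeat the attempt from the beginning. Eventually an attempt passes with no move. The probability that it holds $S$ is proportional to the probability of drawing $S$ times $e^{\theta V(S)/N}$. As $\theta\to\infty$, this concentrates on the maximizers of $V$. Now interchange the two queues through processor $l$ and stop.

This proves $X_{\rm blind}\ge X^-$. Lemma 3 and Theorem 1 give the infimum. □

## 5 MEMORYLESS RULES

The policy of Theorem 2 needs memory and a clock, and we make no claim that it is fast. We now use the queue-length vector itself as the scheduler's memory. Throughout this section $\mu$ is fixed and $N\to\infty$.

### 5.1 From Tours to Rules

Consider the graph of queue-length vectors with sum $N$, in which two vectors are adjacent if they differ by one move.

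**Definition 5** (Tour). A tour is a chordless cycle of length $L\ge4$ in this graph, with a direction, a *start* $v$ and a *rest vertex* $w$. We write $w^+$ for the successor of $w$ and require $v\notin\{w,w^+\}$.

A task that sees $n'$ can produce any of the vertices $n'+e_j$. These are pairwise adjacent, so a tour contains none of them, one of them, or two consecutive ones. The *rule of the tour* is as follows.

- If the tour contains none, choose uniformly at random.
- If it contains one, choose that one.
- If it contains two, choose the later one. The exception is the pair $\{w,w^+\}$, where we choose $w^+$ with probability $\delta=1/(NL)$ and $w$ otherwise.

This rule is memoryless. It reaches the tour from every state and never leaves it. At a vertex whose next move is $a\to b$, a completion on $a$ makes that move, and every other completion returns to its own processor. The only exceptions are the delay at $w$ and a possible step back from $w^+$ to $w$.

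During consecutive moves out of $a$, each mover is chosen with probability proportional to its rate. The programs therefore leave in the order of independent exponential clocks with rates $\mu_{xa}$.

**Lemma 4.** *Let $\xi$ be fixed and $D=D(N)\to\infty$. Suppose that with probability $1-o(1)$, uniformly over placements at $v$, the first placement reached at $w$ has throughput at least $\xi$ and keeps this bound under any $D$ or fewer further moves. Then the rule of the tour has value at least $\xi-o(1)$.*

**Proof.** A busy processor completes tasks at a rate between the smallest and largest entries of $\mu$. The step back from $w^+$ therefore has probability bounded away from one. So the number of visits to $w$ in a lap has a uniformly geometric tail, whatever placement first arrives there.

Each visit lasts $\Theta(1/\delta)$ in conditional expectation. The remainder of the lap takes expected time $O(L)=o(1/\delta)$. A visit has throughput below $\xi$ only if the assumed event fails or the visit's index exceeds $D/2$. The expected number of such visits is $o(1)$.

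From every placement at $v$, the expected time below $\xi$ is thus $o(1)$ times the expected lap time. The ergodic theorem for the finite chain of placements at $v$ finishes the proof. □

### 5.2 The DroLa (Drop-the-Last) Algorithm

DroLa holds repeated races on a processor $A$. Early finishers wait on a buffer $B$ and return for the next race, while the last finishers are dropped to $C$. Algorithm 1 lists the moves of its tour. The isolated single moves serve to prevent chords.

**Algorithm 1:** The tour of DroLa

```
Input: N and l ≥ 3.   Set q = ⌈exp(√(ln N))⌉ and B = l.
 1: start at v = (N−1, 0, …, 0, 1); move 1→B once
 2: for A = 1, …, l−2, with C = A+1, do            (phase A)
 3:    repeat                                      (one round)
 4:       move B→C once, then A→C once  (skip in the very first round)
 5:       m = n_A;  h = ⌈m/q⌉
 6:       move A→B  m−h times
 7:       move A→C  h times
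 8:       move B→C  once
 9:       move B→A  m−h−2 times
10:    until n_A ≤ q²
11: end for; the current vertex is w
12: move B→(l−1) twice
13: move B→1 once; move programs from 2, …, l−1 to 1 until n_1 = N−1
14: move the remaining program to B, which returns to v
```

**Lemma 5.** *For large $N$, Algorithm 1 defines a tour of length $O(lqN)=N^{1+o(1)}$.*

**Proof.** Within a phase, $m$ shrinks by a factor of at least $1-1/q$ per round. This gives the length. We must exclude repeated vertices and chords.

*Within a phase.* Count line 1 in the first phase and line 12 in the last. Only $n_A,n_B,n_C$ change, and $n_C$ never decreases. Write vertices as $(n_A,n_B)$, and group those with equal $n_C$ into rows. Each row is a straight run. Vertices in different rows are adjacent only if the rows are consecutive and the later vertex results from lowering one coordinate of the earlier by one. Starting with the last row of the previous round, the rows are:

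- $\{n_A+n_B=m+4,\ n_B\ge3\}$;
- the single vertex $(m+1,2)$;
- $\{n_A+n_B=m+2,\ h\le n_A\le m\}$;
- the single vertices $(h-1,m-h+2),\dots,(0,m-h+2)$, one per row;
- $\{n_A+n_B=m-h+1,\ n_B\ge3\}$.

The very first round begins with the third of these, extended by $v$. Line 12 appends two single vertices, $(n_A,2)$ and $(n_A,1)$. In each case the only adjacent pair in consecutive rows is the edge of the tour.

*Between phases.* Let $p$ be the last vertex before phase $A\ge2$. All vertices up to $p$ have $n_C=0$. The new vertices have $n_C\ge2$, except the first, $p-e_B+e_C$. Its neighbors with $n_C=0$, other than $p$, have $n_B=2$ and $n_A\ge p_A$. But the earlier vertices with $n_A\ge p_A$ form the last row of phase $A-1$, where $n_B\ge3$.

*The return.* The vertices produced by line 13 have $n_B=0$, and $n_1$ increases by one at each step. They have no chords among themselves. All other vertices have $n_B\ge2$, except $v$ and the endpoint of line 12, which have $n_B=1$. Comparing $n_1$ shows that these two are adjacent only to the last and the first return vertex, respectively. □

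**Theorem 3.** *Let $l\ge3$, fix $\mu$, and let $N\to\infty$ with every $N_i\ge q^3=N^{o(1)}$. The rule of DroLa depends only on $N$ and $l$, and its value is at least*

$$\sum_{j=1}^{l-2}\max_i\mu_{ij}-o(1).\tag3$$

*If the processors are numbered uniformly at random, once at the start, the value is at least $(1-2/l-o(1))X_{\max}$.*

**Proof.** Fix a phase $A$ and any placement at its start. Call a program *fast* if it has the largest rate on $A$, and *slow* otherwise. There are $g\ge q^3$ fast programs. Choose $\rho\in(1,2]$ such that the fast rate is at least $\rho$ times every slow rate. We show that the slow fraction $z_{\rm end}$ left on $A$ satisfies $\mathbb Ez_{\rm end}\to0$, uniformly in the starting placement.

The *field* of round $t$ is the set of $m_t$ programs on $A$ at line 5. Let $z_t$ be its slow fraction. The programs moved in line 6 *qualify*. We have $m_t\ge q^2$ and $m_{t+1}\le(1-1/q)m_t$. Hence there are at most $q\ln N$ rounds, and $\sum_t1/m_t\le1/q$.

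*The slow fraction barely increases.* A slow program is no more likely to qualify than a fast one. The next field, or the final queue, is obtained from the qualifiers by adding the two programs already on $B$ and removing at most five. Its size is $m_t-h_t-3$ or $m_t-h_t-2$. If $S$ qualifiers are slow, its slow fraction is therefore at most $(S+5)/(m_t-h_t)$. Thus

$$\mathbb E[z_{t+1}\mid\text{past}]\le z_t+10/m_t.\tag4$$

*The slow fraction becomes small.* Fix $\varepsilon>0$. Consider a round whose field has $b\ge\varepsilon m$ slow programs, so that $b\ge h$ for large $N$. A given fast program fails to qualify only if at least $b-h+1$ slow programs finish before it. While it and $i$ slow programs remain, one of those finishes before it with probability at most $i/(i+\rho)$. Its failure probability is at most

$$\prod_{i=h}^{b}\frac i{i+\rho}\le\exp\Big(-\rho\sum_{i=h}^b\frac1{i+\rho}\Big)\le\Big(\frac{h+\rho}{b}\Big)^{\rho}\le\Big(\frac2{\varepsilon q}\Big)^{\rho}.\tag5$$

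At most $lq^2$ programs miss the first field or belong to the final queue. At most five qualifiers are removed per round. So, for large $N$, fast programs fail to qualify at least $g-lq^2-5q\ln N\ge g/2$ times during the phase.

By (5), the expected number of these failures in rounds with $z_t\ge\varepsilon$ is at most $gq\ln N\,(2/(\varepsilon q))^\rho$. Markov's inequality gives

$$\mathbb P(z_t\ge\varepsilon\text{ in every round})\le2q\ln N\,\Big(\frac2{\varepsilon q}\Big)^\rho=o(1),$$

because $q^{\rho-1}/\ln N\to\infty$. Applying (4) from the first round with $z_t<\varepsilon$, we obtain $\mathbb Ez_{\rm end}\le\varepsilon+10/q+o(1)$. Since $\varepsilon$ is arbitrary, $\mathbb Ez_{\rm end}\to0$.

The final queue on $A$ has at least $q^2/2$ programs, and later phases do not touch it. Another $q$ moves change its slow fraction by $O(1/q)$. Lemma 4 with $D=q$ now gives (3). Under random numbering, the sum in (3) has mean $(1-2/l)\sum_j\max_i\mu_{ij}\ge(1-2/l)X_{\max}$. □

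### 5.3 Attaining the Optimal Guarantee

With four or more processors, the queue-length simplex has dimension at least three. A small perturbation then removes the self-crossings of a schedule, so a general sorting procedure can be made into a tour.

A *fluid state* is a nonnegative $k\times l$ matrix $Y$ with row sums $\eta_i>0$, where $\sum_i\eta_i=1$. Its throughput $X(Y)$ is defined by column averages, as in Definition 1. A *transfer* of mass $\alpha$ from $a$ to $b$ replaces each $Y_{ia}$ by $Y_{ia}e^{-\mu_{ia}\theta}$ and adds the difference to $Y_{ib}$. Here $\theta\in[0,\infty]$ is chosen so that the total moved is $\alpha$.

The result is jointly continuous in $(Y,\alpha)$. This follows from strict monotonicity in $\theta$ when positive mass remains on $a$, and is immediate when the remaining mass tends to zero. By the law of large numbers for the exponential clocks, $\alpha N+o(N)$ consecutive moves $a\to b$ perform this transfer on the counts divided by $N$, with error tending to zero in probability, uniformly in the placement.

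**Lemma 6.** *Let $l\ge3$, and suppose some column of $\mu$ has distinct entries. Starting with all mass on processor 1, finitely many transfers come arbitrarily close to any fluid state with an empty processor.*

**Proof.** For fixed $\theta$, a transfer is a linear map. Approximate reachability is therefore transitive, and we may pass to limits between steps. Number the types so that $\mu_{1A}<\dots<\mu_{kA}$ on some processor $A$. Regard a state as $l-1$ batches, possibly empty, and one spare processor. The spare lets us permute the batches freely.

We first show how to move any mass $\alpha$ of the lowest type $i$ in one batch to another batch. Put the first batch on $A$ and the second on $C$, and let $B$ be the spare. By taking limits, we may assume $c=Y_{iA}-\alpha>0$. Repeat the following $R$ times: transfer all but $\alpha/R$ from $A$ to $B$, pour the residue into $C$, and pour $B$ back into $A$.

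Each repetition begins with at least $c$ of type $i$ on $A$. Hence $ce^{-\mu_{iA}\theta}\le\alpha/R$, and $\theta\to\infty$ uniformly as $R\to\infty$. In each residue, the ratio of a type $i'>i$ to type $i$ is at most $e^{-(\mu_{i'A}-\mu_{iA})\theta}/c\to0$. In the limit, exactly $\alpha$ of type $i$ has moved.

Now deliver the types in the order $k,k-1,\dots,1$, keeping all undelivered mass in one batch. While type $i$ is being delivered, undelivered mass has type at most $i$ and delivered mass has type at least $i$. The operation above can therefore carry all the undelivered mass to any other batch, lowest type first. Carry it to each batch in turn, leaving there the required amount of type $i$. Finally, permute the batches onto their target processors. □

**Theorem 4.** *Let $l\ge4$, and fix $\mu$ with distinct entries in some column. Let $N\to\infty$ with $N_i/N\to\eta_i>0$. There are memoryless rules, depending on $\mu$ and $\eta$, with value at least $(1-\frac3{2l}-o(1))X_{\max}$. No larger constant holds for all such systems.*

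**Proof.** Let $X^*$ be the supremum of $X$ over fluid states. Rescale row $i$ of an optimal count matrix by $\eta_i/N_i$. These factors are asymptotically equal, so $\limsup X_{\max}\le X^*$.

Fix $\xi<(1-\frac3{2l})X^*$. The function $X$ is lower semicontinuous. By Lemmas 3 and 6, some transfers $1,\dots,P$ lead from all mass on processor 1 into the open set $\{X>\xi\}$. We may take their masses positive and $P\ge2$. Append transfers that pour everything back to processor 1. The column sums now trace a closed polygon in a simplex of dimension $l-1\ge3$.

*Removing crossings.* Fix a small $\zeta>0$, and shrink the polygon toward the center of the simplex by the factor $1-\zeta$. Translate each side by a much smaller generic vector. In dimension at least three, the sides become pairwise disjoint.

Join the end of each side to the start of the next by a two-segment *link* of length $O(\zeta)$. Choose the links' corner points one at a time, in the interior of the simplex. An unwanted intersection occurs only if the corner lies in one of finitely many two-dimensional planes, which we avoid. The result is a simple closed polygon inside the simplex.

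*Making a tour.* Scale this polygon by $N$. Round each side to a straight run of moves. Round each link to a path of $O(\zeta N)$ moves within bounded distance of it. Divide the resulting closed walk into pieces at the midpoints of the sides. Replace each piece by a shortest path between its endpoints in the subgraph induced by its vertices.

Shortest paths have no chords. Since the polygon is simple, for large $N$ different pieces are adjacent only near a shared midpoint, where they form a straight run. We thus have a chordless cycle. Apart from a bounded number at each end, the vertices of a side have no neighbors on the walk except along that side. The cycle therefore retains every side except for $O(1)$ vertices. Let $v$ be the start of the retained part of side 1, and $w$ the end of the retained part of side $P$.

*Throughput.* Every placement at $v$ has all but a fraction $O(\zeta)+o(1)$ of its programs on processor 1. Along the sides, the tour performs the chosen transfers with their masses multiplied by $1-\zeta$. The links change the scaled state by $O(\zeta)$.

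Take $\zeta$ small and then let $N\to\infty$. By continuity and the law of large numbers, with probability $1-o(1)$ the scaled state at $w$ is arbitrarily close to the endpoint of the ideal transfers. Its throughput exceeds $\xi$, even after $\sqrt N$ more moves. Lemma 4 gives value at least $\xi-o(1)$. Letting $\xi$ increase slowly with $N$ proves the first claim.

For the second, choose distinct off-diagonal rates in Theorem 1. Its bound holds for every population size. □

## 6 CONCLUSION AND FUTURE WORK

We determined the worst-case cost of observing only queue lengths in the closed network of [1], under processor sharing and exponential task sizes. Two processors can lose almost everything. With $l\ge3$, the worst-case loss is exactly a fraction $3/(2l)$ of the optimum, the same as for leaving one processor idle. Under the large-population assumptions of Theorem 4, this guarantee needs no more run-time information than JSQ uses.

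Several questions remain. For three processors and large populations, our bounds place the memoryless guarantee between $1/3$ and $1/2$. For memoryless rules that do not know $\mu$, they place it between $1-2/l$ and $1-3/(2l)$. Our results concern long-run throughput, and we have not evaluated the rules at practical population sizes or under other processing orders.
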